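# ON THE TYPICAL MULTIPLICITY OF OPTIMAL EIGENVALUES IN THE BULK OF THE SPECTRUM

Claude

*Autonomous unpublished manuscript*

We minimize the sum of the $k$ largest eigenvalues over an $m$-dimensional affine family of symmetric matrices of order $n$. Pataki proved that the $k$th eigenvalue is multiple at extreme optimal solutions when $m>k(n-k)$. We determine the typical multiplicity when the constant term is a GOE matrix, $k$ and $n-k$ are of order $n$, and $m\le n^{2-\varepsilon}$.

The directions of the family are deterministic. We require that they be traceless and satisfy a balance condition, and also a symmetry condition when $m$ exceeds $n^{1+o(1)}$. Diagonal perturbations and perturbations on the edges of a regular graph qualify.

For all such families clustering sets in when $m$ is of order $n$. Above this threshold the multiplicity is asymptotic to an explicit multiple of $m/n$, namely $3m/(2n)$ when $k=n/2$. At the threshold it has a universal limit law, and the probability of clustering tends to a value of the Gaudin–Mehta spacing distribution.

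*Key words.* Eigenvalue-optimization, semidefinite programming, eigenvalue multiplicity, random matrices.

**1. Introduction.** Let $\lambda_1(B)\ge\dots\ge\lambda_n(B)$ be the eigenvalues of a real symmetric matrix $B$, and put $f_k(B)=\lambda_1(B)+\dots+\lambda_k(B)$. A symmetric matrix $W$ and an $m$-dimensional linear space $L$ of symmetric matrices define the *affine eigenvalue-optimization problem*

$$\text{Min}\{f_k(W+D): D\in L\}.\tag{$EV_k$}$$

Optimal matrices often have $\lambda_k=\lambda_{k+1}$, which is where $f_k$ is nonsmooth. Cullum, Donath, and Wolfe (1975) met this while computing a bound for graph partitioning, with $L$ the space of traceless diagonal matrices. Pataki (1998) showed that clustering is forced at extreme optimal solutions when $m>k(n-k)$, and bounded the multiplicity from below. For generic data Shapiro and Fan (1995) gave an upper bound of order $\sqrt m$.

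These bounds leave open how many eigenvalues actually coalesce. Moreover, the diagonal space has $m=n-1\le k(n-k)$, so Pataki's theorem does not apply to it for any $k$ (compare his Remark 4.7).

We find the multiplicity for typical $W$ when $k$ is proportional to $n$. Throughout, $W$ is drawn from the Gaussian orthogonal ensemble (GOE), with $\mathbb E W_{ij}^2=(1+\delta_{ij})/n$. The space $L$ is not random. Let $A_1,\dots,A_m$ be an orthonormal basis of $L$ and put $S=\sum_pA_p^2$. This matrix does not depend on the basis, and has trace $m$. We fix $0<\varepsilon<1/2$ and $\kappa\ge1$, let $n\to\infty$, and assume the following.

**(A1)** $\varepsilon n\le k\le(1-\varepsilon)n$ and $1\le m\le n^{2-\varepsilon}$.

**(A2)** $L$ is *balanced*: its elements are traceless, and $\lambda_1(S)\le\kappa m/n$.

**(A3)** Either $m\le n^{1+o(1)}$, or $L$ is invariant under conjugation by a group of orthogonal matrices that fixes no nonzero element of $L$.

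The traceless diagonal matrices satisfy (A2) and (A3). So do the matrices supported on the edges of a graph whose maximum degree is at most $\kappa$ times its average degree; here the group consists of the diagonal sign matrices.

Let $\rho(x)=\sqrt{4-x^2}/(2\pi)$, define $\gamma_i$ by $\int_{\gamma_i}^2\rho=i/n$, and put

$$\gamma=\gamma_k,\qquad r=\frac{6m}{(4-\gamma^2)\,n}.$$

Our main result is Theorem 6.3. Under (A1)–(A3), with probability tending to one the optimal matrix is unique. Its $k$th eigenvalue is then simple if $r\to0$, and has multiplicity $(1+o(1))r$ if $r\to\infty$. If $r\to r_\infty\in(0,\infty)$, the multiplicity has a limit law depending only on $r_\infty$, and

$$\mathbb P(\lambda_k=\lambda_{k+1})\to F(r_\infty),$$

where $F$ is the Gaudin–Mehta distribution function of a GOE spacing of mean one. Thus only the dimension of $L$ matters, as in Pataki's theorem, but the typical threshold has order $n$ instead of $n^2$. The diagonal problem lies at the threshold. For $k=n/2$ its limiting clustering probability is $F(3/2)$, which Wigner's surmise puts at about $0.83$.

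The closest earlier work concerns the top of the spectrum. Amelunxen and Bürgisser (2012) gave integral formulas for the optimal rank of a semidefinite program with fully Gaussian data. For $k=1$ and diagonal $L$, Hastings (2000) predicted a multiplicity of order $n^{2/5}$, and Esfandiari and Hajiaghayi (2027) proved this with the sharp constant. Their answer comes from projecting the spectrum onto a simplex, and the rule of §2 is its analogue for general $k$. They obtain it from asymptotics of the optimal value. We use a different method, which resolves individual eigenvalue spacings.

We solve $(EV_k)$ by an iteration of the type used in orthogonal and vector approximate message passing (Ma and Ping 2017; Rangan, Schniter, and Fletcher 2019). Dudeja, Sen, and Lu (2022) used such iterations to prove universality of averaged quantities for structured sensing matrices. Here the iteration contracts by a power of $n$ every two steps. Its fixed point yields a matrix $Y$ with GOE statistics near its $k$th eigenvalue, and the optimal matrix arises from $Y$ by collapsing an interval of $r$ mean spacings to a point.

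Section 2 introduces the iteration, and §3 proves the probabilistic estimates. In §4 we study the derivative of the iteration, and in §5 its convergence. Section 6 determines the multiplicity.

**Notation and preliminaries.**

*Linear algebra.* The space $\mathcal S^n$ of symmetric matrices has inner product $A\bullet B=\operatorname{tr}AB$. We write $|\cdot|$ for Euclidean and Frobenius norms, $\|\cdot\|$ for operator norms, and $[A,B]=AB-BA$. The orthogonal projection onto $L$ is $P$.

We write $W=O\Lambda O^T$, where $O=(u_1,\dots,u_n)$ is Haar distributed on $SO(n)$ and independent of $\Lambda$. We put $\lambda_i=\lambda_i(W)$ and $d_i=|\lambda_i-\gamma|$. The *multiplier* with entries $h_{ij}$ multiplies the $(i,j)$ entry of a matrix, in the basis $(u_i)$, by $h_{ij}$.

*Probability.* Constants in $\lesssim$ and $\asymp$ may depend on $\varepsilon$ and $\kappa$. We write $X\prec Y$ if $\mathbb P(|X|>n^\delta Y)\le n^{-C}$ for all fixed $\delta,C>0$ and large $n$. Equivalently, $|X|\le n^{o(1)}Y$ with *overwhelming* probability. Such bounds are uniform in their parameters and survive polynomial union bounds. For polynomially bounded quantities they pass to expectations. The semidefinite order is written $\preceq$.

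*Random matrices.* Let $g_X(z)=n^{-1}\operatorname{tr}(X-z)^{-1}$, and let $g$ be the Stieltjes transform of $\rho$. With overwhelming probability $\|W\|\le3$. By Erdős, Yau, and Yin (2012), for $|x|\le3$, $y\ge1/n$, and $i/n$ bounded away from $0$ and $1$,

$$|\lambda_i-\gamma_i|\prec\frac1n,\qquad \#\{j:|\lambda_j-x|\le y\}\prec ny,\qquad |(g_W-g)(x+\mathrm iy)|\prec\frac1{ny}.\tag{1.1}$$

In §§3–5 we condition on a spectrum $\Lambda$ with these properties.

For $i'\in[n/4,3n/4]$ put $x_j^{(i')}=n\rho(\gamma_{i'})(\lambda_{i'+j}-\lambda_{i'})$. When $i'$ is uniformly random, these variables converge jointly in law to the points $\dots>x_{-1}>x_0=0>x_1>\cdots$ of the $\mathrm{Sine}_1$ process seen from one of its points (see Mehta 2004). The limiting gaps are stationary and ergodic, have mean one and distribution function $F$, and have joint densities.

For skew-symmetric $K$, let $\partial_K$ be the derivative along $e^{tK}O$. For a symmetric matrix-valued function $f$ put $\Gamma(f)=\sum_K(\partial_Kf)^2$, the sum running over an orthonormal basis.

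THEOREM 1.1 (Huang and Tropp 2021). *For a smooth symmetric matrix-valued $f$ on $SO(n)$, $n\ge 3$, and an integer $q\ge1$,*

$$\big(\mathbb E\operatorname{tr}(f-\mathbb Ef)^{2q}\big)^{1/2q}\le C\sqrt{q/n}\,\big(\mathbb E\operatorname{tr}\Gamma(f)^q\big)^{1/2q}.$$

This extends to Lipschitz $f$ by approximation. Suppose that $v>0$ is nonrandom, and that $1/v$, the order of $f$ and its Lipschitz constant are at most $n^{O(1)}$. Taking $q$ large gives

$$\|\Gamma(f)\|\prec v^2\quad\Longrightarrow\quad\|f-\mathbb Ef\|\prec v/\sqrt n.\tag{1.2}$$

THEOREM 1.2 (Landon and Yau 2017; Lemma 3.2 and Theorems 3.5 and 4.2 of the arXiv version). *Fix $e>0$, and let $\ell\ge1/n$, $n^e\ell\le h\le n^{-e}G^2$, and $G\le n^{-e}$. Let $X\in\mathcal S^n$ be nonrandom, with $\|X\|\le n^{O(1)}$ and $\operatorname{Im}g_X(x+\mathrm iy)\asymp1$ for $|x-\gamma|\le G$, $\ell\le y\le10$. Let $\rho_h$ be the density whose Stieltjes transform solves $g_h(z)=g_X(z+hg_h(z))$, and let $\gamma_{i,h}$ be its decreasing quantiles. Put $y_i=\lambda_i(X+\sqrt hW)$. Then $\rho_h\asymp1$ within distance $G/2$ of $\gamma$, and the following hold when $|\gamma_{i,h}-\gamma|<G/2$.*

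(1) $|y_i-\gamma_{i,h}|\prec1/n$.

(2) *There is $e'>0$ such that for each $i'\in[n/4,3n/4]$ some coupling gives, with probability tending to one,*

$$n\rho_h(\gamma_{i,h})(y_{i+j}-y_i)=(1+o(1))x_j^{(i')}+o(1)\qquad(|j|\le n^{e'}).$$

**2. A fixed-point characterization of the optimal matrix.** Let $\mathcal F=\{U:0\preceq U\preceq I,\ \operatorname{tr}U=k\}$. Then $f_k(B)=\max\{B\bullet U:U\in\mathcal F\}$ (Overton and Womersley 1993). Put

$$\tau=\frac{2m}{n^2+n-2},\qquad s=\frac{6\pi\tau}{(4-\gamma^2)^{3/2}},\qquad\bar s=\max\Big\{s,\frac1{n\log n}\Big\}.$$

Thus $\tau$ is the relative dimension of $L$ among traceless matrices, $s\asymp\tau$, and $n\rho(\gamma)s=(1+o(1))r$.

For $Y\in\mathcal S^n$ with eigenvalues $y_1\ge\dots\ge y_n$, let $U(Y)$ be the point of $\mathcal F$ nearest to $Y/\bar s$. It is given by the standard formula

$$U(Y)=\psi(Y),\qquad\psi(y)=\min\{1,\max\{0,(y-\mu)/\bar s\}\},$$

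where $\mu\in[y_{k+1}-\bar s,\,y_k]$ is chosen so that

$$\sum_{i\le k}(1-\psi(y_i))=\sum_{i>k}\psi(y_i).\tag{2.1}$$

Define

$$V(Y)=s\Big(U(Y)-\frac knI\Big),\qquad N=\frac{\tau-P}{\tau(1-\tau)}.$$

The operator $N$ multiplies $L$ by $-1/\tau$ and $L^\perp$ by $1/(1-\tau)$. Our iteration is

$$Z_0=0,\qquad\Xi_t=NZ_t,\qquad Z_{t+1}=V(W+\Xi_t)-\tau\Xi_t.\tag{2.2}$$

We put $D_t=-PZ_t/\tau$, so that $\Xi_t=(Z_t+D_t)/(1-\tau)$. For fixed $t$, these matrices and their Lipschitz constants in $W$ are bounded by $n^{O(1)}$.

LEMMA 2.1. *Let $Z$ be an isolated fixed point of* (2.2), *and $Y=W+NZ$. Suppose that $\bar s=s$ or $y_k-y_{k+1}>\bar s$. Then $B=Y-V(Y)=W-PZ/\tau$ is the unique optimal matrix of $(EV_k)$.*

PROOF. Write $U=U(Y)$, $V=V(Y)$, and $D=-PZ/\tau$. The fixed-point equation reads $V=(Z-PZ)/(1-\tau)$. Hence $PU=0$, $NZ=V+D$, and $B=W+D$.

We have $B\bullet U=f_k(B)$. If $\bar s=s$, this is the optimality condition for the nearest point. Otherwise it holds because $U$ projects onto the top $k$ eigenvectors of both $Y$ and $B$. Therefore, for every $D'\in L$,

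$$f_k(W+D')\ge(W+D')\bullet U=f_k(B).$$

If $D'$ is optimal, equality holds. If it is also close to $D$, then $U(W+D'+V)=U$ in both cases, so $(1-\tau)V-\tau D'$ is a fixed point close to $Z$. Thus $D$ is isolated in the convex set of optimal solutions. □

Up to a common shift, $B$ has eigenvalues $y_i-s\psi(y_i)$. This gives the following *collapsing rule* when $\bar s=s$.

- If $y_k-y_{k+1}>s$, the first $k$ eigenvalues are lowered by $s$, and no new multiplicity arises.
- Otherwise (2.1) forces $y_k,y_{k+1}\in[\mu,\mu+s]$, and $\lambda_i(B)=\lambda_k(B)$ exactly when $y_i\in[\mu,\mu+s]$.

**3. Bounding polynomials in the eigenvectors.** A homogeneous matrix-valued polynomial $f(O)$ of degree $d$ is described by a tensor with a row index, a column index, and $d$ *legs*. Each leg is the position $(x,i)$ of one factor $O_{xi}$. To *contract* two legs is to equate them and sum. A *flattening* is a matrix obtained by assigning each leg to the rows or to the columns.

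The next lemma adapts to Haar measure the iteration used for matrix chaoses by Haagerup and Pisier (1993); see also Adamczak and Wolff (2015).

LEMMA 3.1. *Suppose $f$ has size $n^{O(1)}$. Let $\phi_0$ be the largest norm of a flattening, and $\phi_1$ the largest such norm after contracting two legs. Then $\|f-\mathbb Ef\|\prec\phi_0/n$ if $d=2$, and $\|f-\mathbb Ef\|\prec(\phi_0+\phi_1)/n^2$ if $d=4$.*

PROOF. Apply (1.2) to the symmetric dilation of $f$. Up to a constant, $\|\Gamma\|^{1/2}$ is bounded by the norms of the two matrices formed by listing the partial derivatives of $f$ in a row and in a column. These are sums of polynomials of degree $d-1$, in which one leg has been assigned to a side. Split each into its mean and its centered part, and repeat. Every step gives a factor $n^{-1/2}$. Means of odd degree vanish, and a mean of degree two is $1/n$ times a contraction. □

A *weight of size $R$*, where $1\le R\le n$, is a matrix $a=\sum_ia_iu_iu_i^T$ with nonrandom $a_i\in[0,1]$ and $\sum a_i^2\le R$. We write $\mathbf a$ for the operator $X\mapsto aXa$.

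LEMMA 3.2. *Let $H$ be the multiplier given by a nonrandom symmetric array $h$, and put $h_\infty=\max|h_{ij}|$. Let $a$ be a weight of size $R$. Then*

$$\|PHP\|\prec\frac1{n^2}\Big|\sum_{i,j}h_{ij}\Big|+\frac{h_\infty}n+\frac{mh_\infty+\sqrt m\,|h|}{n^2},\tag{3.1}$$

$$\|\mathbf aN\mathbf a\|\prec\frac{R^2}m+\frac R{\sqrt m}+\sqrt{\frac Rn},\tag{3.2}$$

$$\Big\|\sum_pA_pa^2A_p\Big\|\prec\frac1n+\tau R.\tag{3.3}$$

PROOF. Each tensor below is a product of a part in the indices $x$ and a part in the indices $i$, so flattening norms multiply. We use three facts.

- $\|S\|\lesssim m/n\le\sqrt m$.
- The tensor $A_p(x_1,x_2)$ has flattening norm $1$, $\|S\|^{1/2}$ or $\sqrt m$, according as zero, one or two of $x_1,x_2$ lie on the side of $p$.
- By Cauchy–Schwarz, $\sum_pA_p\otimes A_p$ and the block matrices $[A_pA_q]_{p,q}$ and $[A_qA_p]_{p,q}$ have norm at most $\|S\|$.

*Proof of* (3.1). Take $f_{pq}=\sum_{i,j}h_{ij}(u_i^TA_pu_j)(u_i^TA_qu_j)$. Rotations act irreducibly on traceless symmetric matrices. Taking a trace therefore shows that $\mathbb Ef$ is the scalar $n^{-2}\sum h_{ij}+O(h_\infty/n)$.

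The two parts of the tensor are $A_p(x_1,x_2)A_q(x_3,x_4)$ and $h_{i_1i_2}\delta_{i_1i_3}\delta_{i_2i_4}$. Call legs 1 and 2 *aligned* when they lie on the side of $p$, and legs 3 and 4 when they lie on the side of $q$. Up to constants, the two parts have norms at most

- $m$ and $h_\infty$, if four legs are aligned;
- $m/\sqrt n$ and $\sqrt nh_\infty$, if three are aligned;
- $\sqrt m$ and $|h|$, otherwise.

Contracting legs 1, 2 or legs 3, 4 gives zero, since the $A_p$ are traceless. Any other contraction gives $A_pA_q$ times a diagonal matrix of norm at most $nh_\infty$ and Frobenius norm at most $\sqrt n|h|$. If the remaining legs are on opposite sides, the flattening has norm at most $\|S\|nh_\infty$. If they are on the same side, it has norm at most $\|S\|^{1/2}\sqrt n|h|$. Lemma 3.1 gives (3.1).

*Proof of* (3.2). Let $f$ be the matrix of $\mathbf aP\mathbf a$ in the basis $u_iu_j^T$, extended by zero on skew-symmetric matrices. In this basis the mean of $P$ is $\tau$ times the projection onto traceless symmetric matrices. Hence $\mathbb Ef$ differs from $\tau\mathbf a^2$ on $\mathcal S^n$ by at most $\tau R/n$.

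The $x$-part is $\sum_pA_p(x_1,x_2)A_p(x_3,x_4)$. Its flattening norm is $1$ for the split $12|34$, at most $\|S\|$ for the other even splits, $\|S\|^{1/2}$ for a three-to-one split, and $\sqrt m$ with all legs on one side. A leg contributes a factor at most $\sqrt R$ if it lies on the side of the corresponding outer index, and at most $1$ otherwise. Thus

$$\phi_0\lesssim R^2+R^{3/2}\|S\|^{1/2}+R\sqrt m\lesssim R^2+R\sqrt m.$$

A nonzero contraction has $x$-part $S$, so $\phi_1\le R\|S\|+\sqrt R\,|S|\lesssim m\sqrt{R/n}$. Apply Lemma 3.1 and divide by $\tau$.

*Proof of* (3.3). The mean is $(\operatorname{tr}a^2/n)S$. The $x$-part is the same as in (3.2), with $x_1$ and $x_4$ now the row and column indices. Hence $\phi_0\le1+\|S\|+\sqrt{R\|S\|}\lesssim1+mR/n$. □

**4. The derivative of the iteration.** Set

$$c=\varepsilon/16,\qquad\omega=\max\{\tau,1/n\},\qquad\sigma=\tau/\omega\le1,\qquad\eta_*=\omega n^{2c}.$$

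Then $\omega\lesssim n^{-16c}$ and $n\omega\asymp\max\{r,1\}$. For $\omega\le\eta\le1$ and $|x|\le3$ define

$$a_{\eta,x}=\sum_i\Big(\frac{\eta}{\eta+|\lambda_i-x|}\Big)^{1/2}u_iu_i^T,\qquad a_\eta=a_{\eta,\gamma},\qquad a_*=a_{\eta_*}.$$

By (1.1), $a_{\eta,x}$ is a weight of size $\prec n\eta$. Let $\Theta$ be the multiplier with entries $\theta_{ij}=(\tau/(\omega+d_i+d_j))^{1/2}$. Directly from the definitions,

$$\theta_{ij}\le\sqrt\sigma\,(a_\omega)_j,\qquad\|\Theta^{-1}\mathbf a_\eta\|^2\le2\eta/\tau.\tag{4.1}$$

In particular $\|\Theta^{-1}\mathbf a_*\|\lesssim n^c\sigma^{-1/2}$. We measure the iterates in the norm

$$|X|_\tau=|X|+\tau^{-1/2}|PX|,$$

and write $\|\cdot\|_\tau$ for the induced operator norm.

Let $\varphi_\eta(y)=\pi^{-1}\arctan((y-\gamma)/\eta)$, and let $T_\eta(Y)$ be the derivative of $Y\mapsto s\varphi_\eta(Y)$. Then

$$T_\eta(Y)X=-\frac s\pi\int_\eta^\infty\operatorname{Re}\big[(Y-\gamma-\mathrm iy)^{-1}X(Y-\gamma-\mathrm iy)^{-1}\big]\,dy.\tag{4.2}$$

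The operator $T_\eta(W)$ is a multiplier. Its entries are divided differences of $s\varphi_\eta$, and are $O(\tau/(\eta+d_i+d_j))$. From now on $H=T_{\eta_*}(W)-\tau$.

LEMMA 4.1. *Simultaneously for all $X,X'\in\mathcal S^n$ and all $E=u_iu_j^T+u_ju_i^T$,*

(1) $|\Theta X|_\tau\prec|X|$, $\ |\Theta NX|\prec|X|_\tau$, *and* $|X'\bullet NX|\lesssim|X'|_\tau|X|_\tau$;

(2) $\|HN\|_\tau\prec n^{-c}$;

(3) $\sigma\|\mathbf a_*N\mathbf a_*\|\prec n^{-6c}$, $\ \sigma|\mathbf a_*NE|\prec n^{-6c}$, *and* $|E|_\tau\prec1$.

PROOF. By (1.1), $\sum_i(\omega+d_i)^{-1}\prec n$. Hence $\sum\theta_{ij}^2\prec\tau n^2$ and $\sum\theta_{ij}^4\prec\tau^2n^2$. Now (3.1) gives $\|\Theta P\|^2\prec\tau$, and (1) follows from the definition of $N$.

The entries $h_{ij}$ of $H$ satisfy $|h_{ij}|\lesssim\min\{\theta_{ij}^2,\tau/\eta_*\}$. Thus $\|H\|\lesssim n^{-2c}$ and $\|HP\|\prec n^{-c}\sqrt\tau$. The substitution $z=-g-1/g$ gives

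$$-\frac1\pi\int_0^\infty\operatorname{Re}g(\gamma+\mathrm iy)^2\,dy=\frac{(4-\gamma^2)^{3/2}}{6\pi}=\frac\tau s.$$

This identity is the reason for our choice of $s$. Together with (4.2) and (1.1), it yields $n^{-2}|\sum h_{ij}|\prec\tau\eta_*$. So (3.1) gives $\|PHP\|\prec n^{-2c}\tau$. Consequently

$$|HX|_\tau\prec n^{-c}|X|,\qquad\tau^{-1}|HPX|_\tau\prec n^{-c}\tau^{-1/2}|PX|,$$

which proves (2).

For (3), raise the $i$th and $j$th entries of $a_*$ to $1$, and apply (3.2) to the resulting weight. Since $m\asymp n^2\sigma\omega$, the right side of (3.2) multiplied by $\sigma$ is $\prec\omega n^{4c}+\sqrt\omega\,n^{2c}\lesssim n^{-6c}$. This gives the first two bounds. Applying (3.2) to the indicator of $\{i,j\}$ gives $|PE|^2\prec\tau$. □

For a symmetric matrix $X$, let $b_\eta(X,x)$ denote the function $y\mapsto(\eta+|y-x|)^{-1/2}$ applied to $X$. Thus $a_{\eta,x}=\sqrt\eta\,b_\eta(W,x)$.

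LEMMA 4.2. *Let $X,\Delta\in\mathcal S^n$, $b_y=b_y(X,x)$, and $\vartheta=\|b_\eta\Delta b_\eta\|\le1/4$. Then:*

(1) $|\lambda_i(X+\Delta)-\lambda_i(X)|\le\vartheta(\eta+|\lambda_i(X)-x|)$.

(2) *For $y\ge\eta$, the resolvents of $X$ and $X+\Delta$ at $x+\mathrm iy$ are $b_yJb_y$ and $b_yJ'b_y$, with $\|J\|\le\sqrt2$ and $\|J'-J\|\lesssim\vartheta$.*

(3) $b_\eta(X+\Delta,x)^2\preceq C\log(2+\|X-x\|/\eta)\,b_\eta^2$.

PROOF. We have $-\vartheta b_\eta^{-2}\preceq\Delta\preceq\vartheta b_\eta^{-2}$, and the functions $y\pm\vartheta(\eta+|y-x|)$ are increasing. This gives (1).

For (2), use $J'=(I+Jb_y\Delta b_y)^{-1}J$ and $\|b_y\Delta b_y\|\le\vartheta$.

Finally, by (2),

$$b_\eta(X+\Delta,x)^2\preceq\int_\eta^\infty\operatorname{Im}(X+\Delta-x-\mathrm iy)^{-1}\frac{dy}y\preceq C\int_\eta^\infty b_y^2\,\frac{dy}y,$$

which gives (3). □

Call a random symmetric matrix $\Xi$ *tame* if, for all $\omega\le\eta\le1$ and $|x|\le3$,

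$$\|a_{\eta,x}\Xi a_{\eta,x}\|\prec\sqrt{\omega\eta}+n^{-c}\eta,\qquad\|\Xi a_\omega\|+\max_l|\Xi u_l|\prec\sqrt\omega.\tag{4.3}$$

It suffices to check a polynomial grid of pairs $(\eta,x)$. The bounds persist uniformly under convex combinations and under perturbations of norm at most $n^{-2}$.

Call $Y$ *regular* if $y_k-y_{k+1}>\bar s$, or if no $y_i$ equals $\mu$ or $\mu+\bar s$. Almost every $Y$ is regular, and $V$ is differentiable at regular points. Let $\partial V(Y)$ be the convex hull of the limits of derivatives at regular points tending to $Y$.

We use the mean value theorem for this generalized Jacobian (Clarke 1990, §2.6). It gives $V(Y')-V(Y)=T(Y'-Y)$ for some $T$ in the convex hull of $\partial V$ along the segment. It also gives the chain rule in each direction, with $T\in\partial V(Y)$ allowed to depend on the direction.

LEMMA 4.3. *If $\Xi$ is tame, then every $T\in\partial V(W+\Xi)$ can be written as*

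$$T=T_{\eta_*}(W)+\Theta C_1\Theta+\mathbf a_*C_2\mathbf a_*=\Theta C_3\Theta,\tag{4.4}$$

*with $\|C_1\|\prec n^{-c}$, $\|C_2\|\prec\sigma$, and $\|C_3\|\prec1$.*

PROOF. The conclusion survives limits and convex combinations, so assume that $Y=W+\Xi$ is regular. We consider two values of $\eta$. One is $\eta_*$. The other is $\eta_0=\omega n^{o(1)}$, chosen so large that $\eta_0\ge\bar s+d_k+d_{k+1}$ and that Lemma 4.2 applies to $W$ and $\Xi$ at $x=\gamma$. For $\eta=\eta_*$ that lemma applies with $\vartheta\prec n^{-c}$.

By (4.2), Lemma 4.2(2), and Cauchy–Schwarz,

$$|X'\bullet(T_\eta(Y)-T_\eta(W))X|\lesssim s\vartheta\int_\eta^\infty|b_yX'b_y|\,|b_yXb_y|\,dy\lesssim\vartheta\log n\,|\Theta X'|\,|\Theta X|.$$

This gives the term $\Theta C_1\Theta$, with $\|C_1\|\prec\vartheta$.

Put $\chi=\psi-\tfrac12-\varphi_\eta$ and $\alpha(y)=(\eta/(\eta+|y-\gamma|))^{1/2}$. Lemma 4.2(1) gives $|\mu-\gamma|\lesssim\eta$. Hence $|\chi|\lesssim\alpha^2$ and $|\chi'|\lesssim\alpha^4/\bar s$. It follows that

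$$\Big|\frac{\chi(y)-\chi(y')}{y-y'}\Big|\lesssim\frac{\alpha(y)^2\alpha(y')^2}{\bar s}.$$

Indeed, suppose $|y-\gamma|\le|y'-\gamma|$. Use the bound on $\chi'$ if $|y-y'|\le(\eta+|y'-\gamma|)/2$, and the bound on $\chi$ otherwise.

In an eigenbasis of $Y$, the operator $T-T_\eta(Y)$ multiplies entries by $s$ times these divided differences, apart from a term due to the variation of $\mu$. That term is

$$X\mapsto-\frac s{\bar s}\,\frac{Q\bullet X}{\operatorname{tr}Q}\,Q,$$

where $Q$ is the spectral projection for $(\mu,\mu+\bar s)$, and it is absent if $Q=0$. On this interval $\alpha\asymp1$. Thus $T-T_\eta(Y)$ is an operator of norm $O(s/\bar s)\prec\sigma$, composed on both sides with $X\mapsto\alpha(Y)X\alpha(Y)$. By Lemma 4.2(3), $\|\alpha(Y)a_\eta^{-1}\|\prec1$. Hence $T-T_\eta(Y)=\mathbf a_\eta C_2\mathbf a_\eta$ with $\|C_2\|\prec\sigma$.

Taking $\eta=\eta_*$ gives the first form in (4.4). Taking $\eta=\eta_0$ and using (4.1) gives the second. □

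COROLLARY 4.4. *Let $T$ and $T'$ have the form* (4.4), *and put $M=(T-\tau)N$, $M'=(T'-\tau)N$. Then $\|M\|_\tau\prec1$ and $\|MM'\|_\tau\prec n^{-c}$.*

PROOF. The first bound follows from $T=\Theta C_3\Theta$, Lemma 4.1(1), and $\|\tau N\|_\tau\lesssim1$. By Lemma 4.1(1) and (2),

$$\|M-\mathbf a_*C_2\mathbf a_*N\|_\tau\prec n^{-c},\tag{4.5}$$

and likewise for $M'$. By (4.1) and Lemma 4.1(3), the product of the two main terms satisfies

$$\|\mathbf a_*C_2(\mathbf a_*N\mathbf a_*)C_2'\mathbf a_*N\|_\tau\prec n^{2c}\sigma\|\mathbf a_*N\mathbf a_*\|\prec n^{-4c}.\qquad\square$$

**5. Convergence of the iteration.** A bound in $|\cdot|_\tau$ does not by itself keep the iterates tame. We obtain tameness by differentiating them with respect to the eigenvectors of $W$. Let $K_{ij}=u_iu_j^T-u_ju_i^T$ and $\partial_{ij}=\partial_{K_{ij}}$.

LEMMA 5.1. *For each fixed $t$ the matrix $\Xi_t$ is tame, and for all $K$ and $i$,*

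$$|\partial_KZ_t|_\tau\prec\sqrt\tau\,|K|,\qquad\sum_j|\partial_{ij}Z_t|_\tau^2\prec n\tau\omega.\tag{5.1}$$

PROOF. The case $t=0$ is trivial. Assume the claims up to $t$, and write $Y=W+\Xi_t$, $V=V(Y)$, $D=D_{t+1}$, and $\bar D=\mathbb ED$.

*Step 1: the derivatives.* Since $V$ commutes with conjugation, $T[K,Y]=[K,V]$ for every $T\in\partial V(Y)$. Also $\partial_KW=[K,W]$. Hence

$$\partial_KZ_{t+1}=(T-\tau)N\partial_KZ_t+[K,V]-T[K,\Xi_t].$$

The first term obeys both bounds in (5.1), by Corollary 4.4.

For the second, $\|V\|\le s$ gives $|[K,V]|_\tau\lesssim\sqrt\tau|K|$. Moreover,

$$\sum_j|P[K_{ij},V]|^2=4\sum_p|[V,A_p]u_i|^2\le16s^2\|S\|,$$

so $\sum_j|[K_{ij},V]|_\tau^2\lesssim n\tau^2$.

For the third, $|TX|_\tau\prec|\Theta X|$. By (4.1) and (4.3),

$$|\Theta[K,\Xi_t]|\le2\sqrt\sigma\,\|\Xi_ta_\omega\|\,|K|\prec\sqrt\tau|K|,$$

$$\sum_j|\Theta[K_{ij},\Xi_t]|^2\lesssim\sigma\big(|\Xi_ta_\omega|^2+|\Xi_tu_i|^2\operatorname{tr}a_\omega^2\big)\prec n\tau\omega.$$

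This proves (5.1) for $t+1$. In particular,

$$|\partial_KD|\prec|K|,\qquad\sum_j|\partial_{ij}D|^2\prec n\omega.\tag{5.2}$$

*Step 2: the centered part.* We have $\Gamma(D)=\sum_{p,q}C_{pq}A_pA_q$, where $C$ is positive semidefinite and $\|C\|\prec1$ by (5.2). Thus $\Gamma(D)\preceq\|C\|S$, and (1.2) gives

$$\|D-\bar D\|\prec\sqrt\tau.\tag{5.3}$$

Let $a=a_{\eta,x}$ and $f=O^Ta(D-\bar D)aO$. Then

$$\partial_Kf=O^Ta\big(\partial_KD-[K,D-\bar D]\big)aO.$$

For $X\succeq0$ we have $\sum_KKXK^T\preceq(\operatorname{tr}X)I$. Together with (3.3), this gives

$$\|\Gamma(f)\|\prec\Big\|\sum_pA_pa^2A_p\Big\|+\|D-\bar D\|^2\operatorname{tr}a^2\prec n\omega\eta.$$

Therefore $\|f-\mathbb Ef\|\prec\sqrt{\omega\eta}$.

Changing the signs of eigenvectors shows that $\mathbb Ef$ is diagonal. The traceless matrix $\bar D$ contributes nothing to it. Now

$$\sum_j\partial_{ij}^2(u_iu_i^T)=2(I-nu_iu_i^T),$$

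and the flow of $\partial_{ij}$ preserves Haar measure. Integrating by parts, and using $\operatorname{tr}D=0$,

$$\mathbb E\,u_i^TDu_i=-\frac1n\sum_j\mathbb E\,u_i^T(\partial_{ij}D)u_j.$$

Since $\partial_{ij}D\in L$ and $\sum_{j,p}(u_i^TA_pu_j)^2\le\|S\|$, Cauchy–Schwarz and (5.2) show that the right side is $\prec n^{-1}\sqrt{n\omega\|S\|}\lesssim\omega$. We conclude that

$$\|a_{\eta,x}(D-\bar D)a_{\eta,x}\|\prec\sqrt{\omega\eta}.\tag{5.4}$$

*Step 3: the mean.* We claim that $|\bar D|\prec n^{-c}$. If $L$ has the symmetry in (A3), then $\bar D$ is fixed by the group and so vanishes. It also vanishes when $t=0$, because $\mathbb EV(W)=0$.

It remains to treat $t\ge1$ and $m\le n^{1+o(1)}$, in which case $\omega\prec1/n$. By Corollary 4.4 along the segments between earlier iterates, and by (4.5),

$$|Z_{t+1}-Z_1|_\tau\prec|Z_2-Z_1|_\tau\prec n^{-c}|Z_1|_\tau+n^c\sqrt\sigma\,|a_*\Xi_1a_*|.$$

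The case $t=0$ of (5.3) and (5.4) gives

$$|Z_1|_\tau\prec\tau\sqrt n,\qquad\|\Xi_1\|\prec\sqrt\omega,\qquad\|a_\eta\Xi_1a_\eta\|\prec\sqrt{\omega\eta}.$$

Let $\Pi$ project onto the $u_i$ with $d_i\le\sqrt{\eta_*}$. Then

$$|a_*\Xi_1a_*|\le|a_*|\big(\|\Pi\Xi_1\Pi\|+2\|\Xi_1\|\,\|(I-\Pi)a_*\|\big)\prec\sqrt{n\eta_*\omega}\;\eta_*^{1/4}.$$

Since $\mathbb ED_1=0$ and $c<1/32$,

$$|\bar D|\le\tau^{-1/2}\,\mathbb E|Z_{t+1}-Z_1|_\tau\prec n^{-c}+n^{2c}\eta_*^{1/4}\prec n^{-c}.$$

*Step 4: tameness.* Lemma 3.1 gives $|u_i^T\bar Du_j|\prec|\bar D|/n\prec n^{-1-c}$. Bounding operator norms by Frobenius norms, we see that $\bar D$ is tame. The matrix $D-\bar D$ is tame by (5.3) and (5.4). Finally $\|Z_{t+1}\|\le s+\tau\|\Xi_t\|\prec\tau$. Hence $\Xi_{t+1}=(Z_{t+1}+D)/(1-\tau)$ is tame. □

THEOREM 5.2. *With overwhelming probability,* (2.2) *converges to an isolated fixed point $Z^*$, and $NZ^*$ is tame. For every $C$ there is $t_0=t_0(C,\varepsilon)$ such that $|Z_{t_0}-Z^*|_\tau\le n^{-C}$ with overwhelming probability.*

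PROOF. Lemma 5.1 and Corollary 4.4 give $|Z_{t+1}-Z_t|_\tau\prec n^{1-c\lfloor t/2\rfloor}$ for each fixed $t$. Choose $t_0$ so that this is at most $n^{-C-10}$ at $t=t_0$.

On the ball $|Z-Z_{t_0}|_\tau\le n^{-5}$ the matrices $NZ$ are uniformly tame. So, on a single overwhelming event, all the operators $M$ arising from segments in this ball have norm at most $n$, and all products of two have norm at most $1/2$. By induction the later iterates stay in the ball and converge geometrically.

Any fixed point $Z'$ in the ball satisfies $Z'-Z^*=M(Z'-Z^*)=M^2(Z'-Z^*)$ for such an $M$. Hence $Z'=Z^*$. □

**6. Multiplicity of optimal eigenvalues.** It remains to find the spectrum of $Y^*=W+NZ^*$ near its $k$th eigenvalue. Although $NZ^*$ depends on $W$, it reacts only weakly when a small Gaussian component of $W$ is resampled.

LEMMA 6.1. *For fixed $t$, let $\dot\Xi_t$ be the derivative of $\Xi_t$ with respect to $W$ in the direction $X$. Then $|u_i^T\dot\Xi_tu_j|\prec n^{-c}|X|$, simultaneously for all $i$, $j$ and $X$.*

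PROOF. We have $\dot Z_{t+1}=(T-\tau)N\dot Z_t+TX$, and $|TX|_\tau\prec|\Theta X|\le\sqrt\sigma|X|$. By induction, $|\dot Z_t|_\tau\prec\sqrt\sigma|X|$. Hence $\dot Y=X+N\dot Z_t$ satisfies $|\Theta\dot Y|\prec\sqrt\sigma|X|$. By (4.4),

$$\dot Z_{t+1}=\big(HN\dot Z_t+T_{\eta_*}(W)X+\Theta C_1\Theta\dot Y\big)+\mathbf a_*\big(C_2\mathbf a_*\dot Y\big).$$

The first bracket has $\tau$-norm $\prec n^{-c}|X|$, by Lemma 4.1 and the bound $\|\Theta^{-1}T_{\eta_*}(W)\|\lesssim n^{-c}$. The second bracket has Frobenius norm $\prec\sigma n^c|X|$, by (4.1). Now pair $N\dot Z_{t+1}$ with $u_iu_j^T+u_ju_i^T$, and use Lemma 4.1(1) and (3). □

LEMMA 6.2. *Put $z_j=n\rho(\gamma)(\lambda_{k+j}(Y^*)-\lambda_k(Y^*))$. If $r$ is bounded, then $(z_j)$ converges to $(x_j)$ in finite-dimensional distributions. If $r\to\infty$, then $\max_{|j|\le2r}|z_j+j|/r\to0$ in probability.*

PROOF. By Theorem 5.2, fix $t$ such that $\Xi=\Xi_t$ satisfies $|\Xi-NZ^*|\le n^{-3}$ with overwhelming probability. Put $\delta=c/4$ and $h=\omega n^\delta$. With $W'$ and $W''$ independent GOE matrices, write

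$$W=\sqrt{1-h}\,W'+\sqrt h\,W'',\qquad\Xi^\circ=\mathbb E[\Xi\mid W'],\qquad Y^\circ=W+\Xi^\circ.$$

*Step 1: the weights of $W$ and $W'$ are equivalent.* We may also write $W'=\sqrt{1-h}\,W+\sqrt h\,W'''$, with $W'''$ a GOE matrix independent of $W$. For $a=a_{\eta,x}$, the matrix Khintchine inequality gives $\|aW'''a\|\prec(\operatorname{tr}a^2/n)^{1/2}$. Hence

$$\|a(W'-W)a\|\prec h+\sqrt{h\eta}.$$

Lemma 4.2(3) therefore applies at some $\eta=hn^{o(1)}$. Since $W$ and $W'$ are exchangeable, with overwhelming probability

$$n^{-o(1)}b_h(W,x)^2\preceq b_h(W',x)^2\preceq n^{o(1)}b_h(W,x)^2\qquad(|x|\le3).\tag{6.1}$$

*Step 2: $Y^*$ may be replaced by $Y^\circ$.* Let $b'=b_h(W',\gamma)$. Apply the Gaussian Poincaré inequality in $W''$, then (6.1) and Lemma 6.1. This gives

$$\mathbb E|b'(\Xi-\Xi^\circ)b'|^2\le n^{o(1)}\,\frac hn\,n^{-2c}\,\mathbb E\big(\operatorname{tr}b_h(W,\gamma)^2\big)^2\le hn^{1-2c+o(1)}.$$

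Let $b=b_\omega(Y^*,\gamma)$. By Lemma 4.2(3) at the scale $\eta_0$ of Lemma 4.3, and by (6.1), we have $b^2\preceq n^{\delta+o(1)}b'^2$. Since $3\delta<c$, Markov's inequality shows that with probability tending to one

$$|b(Y^\circ-Y^*)b|^2\le n\omega\,n^{-c}.$$

Thus $b(Y^\circ-Y^*)b$ is the sum of a matrix of norm at most $n^{-c/4}$ and a matrix of rank at most $q=\lfloor n\omega\,n^{-c/2}\rfloor$.

For $|i-k|=O(n\omega)$, Lemma 4.2(1) and (1.1) give $|\lambda_i(Y^*)-\gamma|\prec\omega$. Applying Lemma 4.2(1) once more, now to $Y^*$, and then interlacing, we obtain

$$\lambda_{i+q}(Y^\circ)-o(\omega)\le\lambda_i(Y^*)\le\lambda_{i-q}(Y^\circ)+o(\omega).$$

If $r$ is bounded, then $q=0$ and $\omega\asymp1/n$. If $r\to\infty$, then $q=o(r)$ and $\omega\asymp r/n$. In both cases it suffices to prove the lemma for $Y^\circ$.

*Step 3: Theorem 1.2 applies.* We have

$$\frac{Y^\circ}{\sqrt{1-h}}=X+\sqrt{h'}\,W'',\qquad X=W'+\frac{\Xi^\circ}{\sqrt{1-h}},\qquad h'=\frac h{1-h},$$

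where $X$ is a function of $W'$. By (4.3) and (6.1),

$$\|b_h(W',x)\,\Xi\,b_h(W',x)\|\prec n^{-\delta/2}$$

uniformly in $x$. Taking conditional expectations gives the same bound for $\Xi^\circ$. Lemma 4.2(1) at $x=\lambda_i(W')$ then yields

$$|\lambda_i(X)-\lambda_i(W')|\prec\omega n^{\delta/2}\qquad(1\le i\le n).$$

With (1.1), this shows that $g_X=g+o(1)$ on the region $|\operatorname{Re}z|\le3$, $\omega n^{3\delta/4}\le\operatorname{Im}z\le10$.

So Theorem 1.2 applies conditionally on $W'$, with $\ell=\omega n^{3\delta/4}$ and $G=n^{-c}$. Free convolution moves quantiles by at most $2\sqrt{h'}=o(G)$, so the theorem covers all indices with $|i-k|=O(n\omega)$. Within distance $G/2$ of $\gamma$ we have $\operatorname{Im}g_{h'}\asymp1$, and always $|h'g_{h'}|\le\sqrt{h'}$. The equation for $g_{h'}$ therefore gives $\rho_{h'}=\rho(\gamma)+o(1)$ there.

*Step 4: conclusion.* For bounded $r$, use Theorem 1.2(2) with a uniformly random $i'$.

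Suppose that $r\to\infty$. If $r\ge n^{e'/2}$, use Theorem 1.2(1). Otherwise use part (2) again. By monotonicity it is enough to know that $x^{(i')}_j/j\to-1$ in probability when $|j|\to\infty$ and $|j|\le3r$.

To see this, note that the gaps at a random index have mean tending to one, by the semicircle law. This equals the mean of their limit, so they are uniformly integrable. Cut the $|j|$ gaps into blocks of a fixed length $J$. The triangle inequality gives

$$\limsup\,\mathbb E|x_j^{(i')}/j+1|\lesssim\mathbb E|x_J/J+1|,$$

and the right side tends to zero as $J\to\infty$, by ergodicity. □

THEOREM 6.3. *Let $W$ be a GOE matrix, and assume* (A1)–(A3). *With probability tending to one, $(EV_k)$ has a unique optimal matrix $B$. Put*

$$\nu^+=\#\{i\le k:\lambda_i(B)=\lambda_k(B)\},\qquad\nu^-=\#\{i>k:\lambda_i(B)=\lambda_k(B)\},$$

*so that $\lambda_k(B)$ has multiplicity $\nu^++\nu^-$. Let $r=6m/((4-\gamma^2)n)$.*

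(1) *If $r\to0$, then $\lambda_k(B)$ is simple with probability tending to one.*

(2) *If $r\to r_\infty\in(0,\infty)$, then $(\nu^+,\nu^-)$ converges in law. The limit is obtained by applying the collapsing rule to the sequence $y_{k+j}=x_j$, with $r_\infty$ in place of $s$ and $\bar s$. In particular,*

$$\mathbb P\big(\lambda_k(B)=\lambda_{k+1}(B)\big)\to F(r_\infty).$$

(3) *If $r\to\infty$, then $\nu^+/r\to1/2$ and $\nu^-/r\to1/2$ in probability.*

PROOF. By passing to subsequences, it suffices to prove uniqueness in these three cases. Let $y_i=\lambda_i(Y^*)$.

In case (1), $\bar s=o(1/n)$. The limiting gaps have no atom at zero. So by Lemma 6.2, with probability tending to one, $y_k-y_{k+1}>\bar s$ and $y_{k-1}>y_k$. Theorem 5.2 and Lemma 2.1 give uniqueness and simplicity.

In cases (2) and (3), $\bar s=s$ for large $n$. Lemma 2.1 gives uniqueness, and the collapsing rule applies. In the units of $z_j$, the collapsed interval has length $(1+o(1))r$.

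In case (2), the outcome of the rule depends only on the points within this distance of $z_0$. By Lemma 6.2 their number is bounded in probability. Equation (2.1) is piecewise linear, so for a given number of points the outcome is locally constant, in the gaps and in the length, off finitely many hyperplanes. At the length $r_\infty$ each of these imposes a nontrivial linear condition on the gaps. The limiting gaps have joint densities, so such a condition has probability zero. Convergence in law follows. Finally, $\nu^-\ge1$ exactly when $y_k-y_{k+1}\le s$.

In case (3), Lemma 6.2 gives $y_k-y_{k+1}=o(s)$, so $y_k\in[\mu,\mu+s]$. Put $\xi=(\mu+s-y_k)/s$. The same lemma gives

$$\nu^+=\xi r+o(r),\qquad\nu^-=(1-\xi)r+o(r).$$

It also turns (2.1) into $\xi^2r/2=(1-\xi)^2r/2+o(r)$. Hence $\xi\to1/2$. □

REMARK 6.4. Pataki (1998, Remark 4.4) points out that his rank argument bounds only the sum of the interior and exterior multiplicities. These are $\nu^+-1$ and $\nu^-$, so in our setting Theorem 6.3 determines each of them.

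REMARK 6.5. The proof also gives an algorithm. Under the same assumptions, and for every $C$, a bounded number of steps of (2.2) yields $|W+D_t-B|\le n^{-C}$ with probability tending to one. Each step takes one eigendecomposition and one projection onto $L$. This includes the regime in which $f_k$ is nonsmooth at $B$.

REMARK 6.6. Neither the bound on $S$ nor the bound on $m$ can simply be dropped. Let $L$ be supported on the edges of the complete bipartite graph with parts of sizes $p$ and $n-p$. By convexity and sign symmetry, the block-diagonal part of $W$ is optimal, and it has simple spectrum almost surely. For $p=\lfloor\sqrt n\rfloor$ only the bound on $S$ fails. For $p=n/2$ only the bound on $m$ fails.

REMARK 6.7. Theorem 6.3 does not cover $k=o(n)$, or $m$ of order $n^2$, or a non-Gaussian constant term. We do not know whether (A3) is necessary. It is used only in Step 3 of Lemma 5.1.

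**References**

Adamczak, R., P. Wolff (2015). Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order. *Probab. Theory Related Fields* **162** 531–586.

Amelunxen, D., P. Bürgisser (2012). Intrinsic volumes of symmetric cones. arXiv:1205.1863.

Clarke, F. H. (1990). *Optimization and Nonsmooth Analysis*, SIAM, Philadelphia.

Cullum, J., W. E. Donath, P. Wolfe (1975). The minimization of certain nondifferentiable sums of eigenvalues of symmetric matrices. *Math. Programming Stud.* **3** 35–55.

Dudeja, R., S. Sen, Y. M. Lu (2022). Spectral universality of regularized linear regression with nearly deterministic sensing matrices. arXiv:2208.02753.

Erdős, L., H.-T. Yau, J. Yin (2012). Rigidity of eigenvalues of generalized Wigner matrices. *Adv. Math.* **229** 1435–1515.

Esfandiari, H., M. Hajiaghayi (2027). Optimal rank and stability of random semidefinite programs. arXiv:2612.48601.

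Haagerup, U., G. Pisier (1993). Bounded linear operators between $C^*$-algebras. *Duke Math. J.* **71** 889–925.

Hastings, M. B. (2000). Ground state and spin glass phase of the large $N$ infinite range spin glass via supersymmetry. *J. Statist. Phys.* **99** 171–217.

Huang, D., J. A. Tropp (2021). Nonlinear matrix concentration via semigroup methods. *Electron. J. Probab.* **26**, paper 8.

Landon, B., H.-T. Yau (2017). Convergence of local statistics of Dyson Brownian motion. *Comm. Math. Phys.* **355** 949–1000. arXiv:1504.03605.

Ma, J., L. Ping (2017). Orthogonal AMP. *IEEE Access* **5** 2020–2033.

Mehta, M. L. (2004). *Random Matrices*, 3rd ed., Elsevier, Amsterdam.

Overton, M. L., R. S. Womersley (1993). Optimality conditions and duality theory for minimizing sums of the largest eigenvalues of symmetric matrices. *Math. Programming* **62** 321–357.

Pataki, G. (1998). On the rank of extreme matrices in semidefinite programs and the multiplicity of optimal eigenvalues. *Math. Oper. Res.* **23** 339–358.

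Rangan, S., P. Schniter, A. K. Fletcher (2019). Vector approximate message passing. *IEEE Trans. Inform. Theory* **65** 6664–6684.

Shapiro, A., M. K. H. Fan (1995). On eigenvalue optimization. *SIAM J. Optim.* **5** 552–569.
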